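# Asymptotics for least squares cross-validation bin widths of histograms in smooth and nonsmooth cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bin width $H_n$ chosen by least squares cross-validation for a histogram with a fixed origin, when the density has bounded support and is piecewise twice differentiable. Let $H_n^*$ and $h_n^*$ minimize the integrated squared error and its mean. Suppose that the density is not a step function and that its jumps, if any, lie at rational multiples of one number. Then the relative distances of $H_n$ and $H_n^*$ to $h_n^*$ are asymptotically normal and independent. Their rate is $n^{-1/12}(\log n)^{-1/4}$, not the $n^{-1/6}$ suggested by kernel theory. We also find the exact second order term of the resulting error. With two or more jumps in general position, the relative rate of $H_n$ becomes $n^{-1}$, outside a set of sample sizes of density zero, and the limit laws come from Poisson processes. Finally, for continuous densities, a simple selector estimates the random target $H_n^*$ with relative error $o_p(n^{-1/3})$.

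*AMS subject classifications.* Primary 62G07; secondary 62E20, 60G70.

*Key words and phrases.* Histogram, bin width selection, cross-validation, rates of convergence, Gaussian extremes.

## 1. Introduction and results

Suppose that $X_1,\dots,X_n$ are independent observations from an unknown density $f$ on the line. The histogram with origin 0 and bin width $h$ is

$$f_{nh}(x)=\frac1{nh}\sum_{i=1}^n 1\{\lfloor X_i/h\rfloor=\lfloor x/h\rfloor\}.\tag{1.1}$$

Its accuracy is measured by $\mathrm{ISE}_n(h)=\int(f_{nh}-f)^2$ and by $\mathrm{MISE}_n(h)=E\,\mathrm{ISE}_n(h)$. Rudemo (1982) proposed to choose $h$ by minimizing

$$\mathrm{LS}_n(h)=\int f_{nh}^2-\frac2n\sum_{i=1}^nf_{nhi}(X_i),\tag{1.2}$$

where $f_{nhi}$ is computed without $X_i$. We search over $1/n\le h\le1$. Since the criterion is discontinuous, we let $H_n$ and $H_n^*$ be any measurable points at which $\mathrm{LS}_n$ and $\mathrm{ISE}_n$ come within $n^{-2}$ of their infima. Let $h_n^*$ minimize $\mathrm{MISE}_n$.

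For kernel estimators the accuracy of cross-validation is well understood. Hall and Marron (1987a) proved asymptotic normality of the bandwidth, at the relative rate $n^{-1/10}$, for smooth densities. They also showed that no selector can approach $H_n^*$ faster (1987b, 1991). Van Es (1992) discovered that the rate improves to $n^{-1/8}$ for densities with kinks and to $n^{-1/4}$ for densities with jumps. These limit theorems rest on differentiating the criterion with respect to $h$. They leave open what happens when the estimator, too, is nonsmooth.

The histogram is the basic example. Stone (1985) proved that cross-validation is optimal to first order, and oracle inequalities are given by Celisse (2014) and Arlot and Lerasle (2016). Transposing the kernel calculation gives the relative rate $n^{-1/6}$, the figure usually associated with this method; for background see Scott and Terrell (1987), Scott (1992) and Wand (1997). To our knowledge, however, no limit distribution of $H_n$ has been established. The closest work on a nondifferentiable criterion is Maillard (2021), who approximates cross-validation for trigonometric series by a Brownian motion with a convex drift.

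We shall see that $n^{-1/6}$ is not the correct rate, and that van Es's phenomenon takes an extreme form for histograms. We work with essentially his class of densities.

**Condition F.** The density $f$ has bounded support. Outside a finite set it is twice continuously differentiable, with bounded first and second derivatives.

Let $d_1,\dots,d_k$, $k\ge0$, be the jump points of $f$ other than the origin. Put

$$\delta_j=f(d_j+)-f(d_j-),\qquad R=\int f'^2,\qquad \kappa=\sum_jd_j\big(f(d_j+)^2-f(d_j-)^2\big).$$

Write $\{x\}$ for the fractional part of $x$ and $\langle x\rangle$ for its distance to the nearest integer. We distinguish two cases. The first is

$$R>0,\quad\text{and all ratios } d_i/d_j\text{ are rational.}\tag{1.3}$$

It contains all continuous densities satisfying Condition F, with or without kinks. The second is that $k\ge2$ and the jumps are in *general position*. By this we mean that for each $\varepsilon>0$ there is a $c>0$ such that, for all integers $p\ge1$,

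$$\begin{gathered}\max_j\langle pd_j/d_1\rangle\ge cp^{-1/(k-1)-\varepsilon},\qquad \langle pd_j/d_i\rangle\ge cp^{-1-\varepsilon}\quad(i\ne j),\\ \kappa\ne0,\qquad \textstyle\sum_j\pm\delta_j^2d_j\neq0\ \text{ for every choice of signs.}\end{gathered}\tag{1.4}$$

For given one-sided limits $f(d_j\pm)$, the Borel–Cantelli lemma shows that (1.4) holds for almost every $(d_1,\dots,d_k)$.

**Definition 1.1.** Under (1.3), let

$$\tau_0^2=\frac23\int f^2,\qquad \tau_1^2=\frac2R\int f'^2f,\qquad \tau^2=\tau_0^2+\tau_1^2,\qquad \alpha=\frac{\sqrt2}3\Big(\frac6R\Big)^{1/6}.$$

Our main result is the following.

**Theorem 1.2.** *Under Condition F and (1.3),*

$$n^{1/12}(\log n)^{1/4}\left(\frac{H_n-h_n^*}{h_n^*},\ \frac{H_n^*-h_n^*}{h_n^*}\right)\to_{\mathscr D}N\left(0,\begin{pmatrix}\alpha\tau&0\\0&\alpha\tau_0\end{pmatrix}\right).\tag{1.5}$$

*Moreover, in probability,*

$$\frac{n^{1/6}}{(\log n)^{1/2}}\left(\frac{\mathrm{ISE}_n(h)}{\mathrm{MISE}_n(h_n^*)}-1\right)\to\begin{cases}\alpha\tau_0^2/\tau,&h=H_n,\\0,&h=h_n^*,\\-\alpha\tau_0,&h=H_n^*.\end{cases}\tag{1.6}$$

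The normal limit comes from extreme value theory. An arbitrarily small relative change of $h$ eventually shifts the bins by a whole width, and so produces nearly independent noise. Cross-validation selects the most extreme of these many fluctuations. By (1.6), it is drawn to partitions on which the actual error is unusually large.

The second case requires a different limit.

**Definition 1.3.** Let $\sigma\in\{-1,0,1\}^k$ have exactly one zero entry. Take independent Poisson processes on the line, the $j$th with intensity $f(d_j+)$ if $\sigma_j=1$ and $f(d_j-)$ if $\sigma_j=-1$. If $\sigma_j=0$, use $f(d_j+)$ on the positive and $f(d_j-)$ on the negative half line. Let $\mathcal N_j(x)$ be the number of points in $[0,x)$ for $x\ge0$, and minus the number in $[x,0)$ for $x<0$. Put

$$Q_\sigma(s)=2\sum_j\delta_j\mathcal N_j(d_js)-\kappa s.$$

**Theorem 1.4.** *Assume Condition F, $k\ge2$ and (1.4). There is a set $\mathcal E$ of integers, with $\#(\mathcal E\cap[1,N])=O(N^{9/10})$, such that the following holds as $n\to\infty$ outside $\mathcal E$.*

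*The partition of width $h_n^*$ has an edge at exactly one of the $d_j$. Let $\sigma_j(n)$ be the sign of the nearest edge minus $d_j$. Along any subsequence on which $\sigma(n)=\sigma$,*

$$n\,\frac{H_n-h_n^*}{h_n^*}\to_{\mathscr D}S_\sigma,\qquad n\,\frac{H_n^*-h_n^*}{h_n^*}\to_p0,$$

*where $S_\sigma$ is the almost surely unique, nonzero minimizer of $\min\{Q_\sigma(s-),Q_\sigma(s+)\}$. Also, $\mathrm{ISE}_n(H_n)-\mathrm{ISE}_n(H_n^*)=O_p(1/n)$.*

**Corollary 1.5.** *Under Condition F, $(H_n-H_n^*)/H_n^*$ and $(H_n-h_n^*)/h_n^*$ are of exact order $n^{-1/12}(\log n)^{-1/4}$ in probability under (1.3). They are of exact order $n^{-1}$ under (1.4), for $k\ge2$ and $n\notin\mathcal E$.*

For kernel estimators, the bounds of Hall and Marron say that the random part of $H_n^*$ cannot be recovered from the sample. For histograms it can. Let $\tilde f_n$ be a kernel estimator with bandwidth $n^{-1/4}$, whose kernel $K$ is a symmetric, twice continuously differentiable density with support $[-1,1]$. Let $\tilde H_n$ minimize $\int(f_{nh}-\tilde f_n)^2$ over $[1/n,1]$, again to within $n^{-2}$.

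**Theorem 1.6.** *If $f$ is continuous and satisfies Condition F, then for every $\varepsilon>0$,*

$$\frac{\tilde H_n-H_n^*}{H_n^*}=o_p(n^{-1/3}),\qquad \frac{\mathrm{ISE}_n(\tilde H_n)}{\mathrm{ISE}_n(H_n^*)}=1+o_p(n^{-1/4+\varepsilon}).$$

*In particular, $P\big(\mathrm{ISE}_n(\tilde H_n)<\mathrm{ISE}_n(h_n^*)<\mathrm{ISE}_n(H_n)\big)\to1$.*

Thus $\tilde H_n$ improves on the optimal deterministic width, which is the target of plug-in rules such as those of Scott (1979) and Wand (1997). For the use of pilot estimates to aim at $H_n^*$ in the kernel case, see Hall and Johnstone (1992).

**Remark 1.7.** Suppose that $f$ satisfies Condition F, vanishes outside $[0,1]$, has no jump in $(0,1)$, and has $R>0$. Theorem 1.2 then remains true, with the same constants, if all searches are restricted to an integer number $1/h$ of bins. Its proof applies with $\Lambda=\mathbb Z$ below.

**Remark 1.8.** In van Es (1992), faster selection always comes with a larger estimation error. This need not be so here. For $k=2$, the proof of Theorem 1.4 gives $\mathrm{MISE}_n(h_n^*)=n^{-2/3+o(1)}$, the same exponent as for smooth densities.

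**Remark 1.9.** The cases (1.3) and (1.4) are not exhaustive. We make no claim for other configurations of jumps, for the sample sizes in $\mathcal E$, or for unbounded support.

## 2. Proofs

We first compare both criteria with their common deterministic part. Theorem 1.2 is then deduced from two lemmas, one on Gaussian approximation and one on Gaussian extremes. The other theorems are proved last.

We use the parameter $t=1/h\in[1,n]$ and regard the criteria as functions of $t$. Put $\ell=\log n$. Positive constants $C,c$ may change from line to line, and $X,X'$ are independent with density $f$. Let $\Pi_t$ be the orthogonal projection with kernel $\Pi_t(x,y)=t1\{\lfloor tx\rfloor=\lfloor ty\rfloor\}$, and set

$$f_t=\Pi_tf,\qquad B(t)=\|f_t-f\|_2^2,\qquad M(t)=t+(n+1)B(t).$$

Then $M=n\,\mathrm{MISE}_n+\|f\|_2^2$. For a function $\psi$ and a symmetric function $G$, define

$$L(\psi)=\sum_i\big(\psi(X_i)-E\psi(X)\big),\qquad U(G)=\frac1n\sum_{i\ne j}\bar G(X_i,X_j),$$

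where $\bar G(x,y)=G(x,y)-EG(x,X)-EG(X,y)+EG(X,X')$. Write $U_t=U(\Pi_t)$ and $L_t=L(f_t-f)$. Since

$$n\,\mathrm{LS}_n=t-\frac{n+1}{n(n-1)}\sum_{i\ne j}\Pi_t(X_i,X_j),$$

the Hoeffding decomposition gives

$$n\,\mathrm{LS}_n(t)=c_n+M(t)-\frac{n+1}{n-1}U_t-\frac{2(n+1)}nL_t,\tag{2.1}$$

where $c_n$ is random but free of $t$. Similarly,

$$n\,\mathrm{ISE}_n(t)=M(t)-\|f\|_2^2+U_t-\frac2nL(f_t).\tag{2.2}$$

We write $Z\prec a$ if, for some constant $\gamma$, we have $|Z|\le\ell^\gamma a$ outside an event whose probability is smaller than every negative power of $n$. If parameters are present, one event serves for all their values. We shall use

$$\begin{aligned}L(\psi)&\prec n^{1/2}\|\psi\|_2+\|\psi\|_\infty,\\ U(G)&\prec (EG(X,X')^2)^{1/2}+n^{-1/2}\sup_x(EG(x,X)^2)^{1/2}+n^{-1}\|G\|_\infty.\end{aligned}\tag{2.3}$$

More precisely, for $x\ge1$, each left side exceeds $Cx^2$ times the right side in absolute value with probability at most $Ce^{-x}$. This follows from Bernstein's inequality and from the inequality of Giné, Latała and Zinn (2000); see Giné and Nickl (2016, Theorem 3.4.8). Taking $x=\ell^2$ makes (2.3) valid for polynomially many functions at once. The same bounds hold for sums over the first $i\le n$ observations.

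**Lemma 2.1.** *Under Condition F, as $t\to\infty$,*

$$B(t)=\frac R{12t^2}+\frac{1+O(1/t)}t\sum_j\delta_j^2\{td_j\}(1-\{td_j\})+O(t^{-3}).\tag{2.4}$$

*For $s,t\in[1,n]$ with $|s-t|\le1$,*

$$U_t\prec t^{1/2},\qquad L_t\prec(nB(t))^{1/2}+1,\qquad L(f_t)\prec n^{1/2},\tag{2.5}$$

$$U_t-U_s\prec(t|t-s|)^{1/2}+(t/n)^{1/2},\qquad L_t-L_s\prec(n|t-s|/t^\iota)^{1/2}+1,\tag{2.6}$$

*where $\iota=2$ if $k=0$, and $\iota=1$ otherwise.*

**Proof.** A bin $I$ on which $f$ is smooth contributes $(12t^2)^{-1}\int_If'^2+O(t^{-4})$ to $B(t)$. A bin with a kink contributes $O(t^{-3})$. On a bin containing $d_j$, write $f$ as a step of size $\delta_j$ plus a Lipschitz function. With $u=\{td_j\}$, the step contributes $\delta_j^2u(1-u)/t$, the cross term is $O(u(1-u)/t^2)$, and the rest is $O(t^{-3})$. This proves (2.4).

We have $\|\Pi_t\|_\infty=t$ and $E\Pi_t(x,X)^2\le Ct$. When $t$ is replaced by $s$, each of the $O(t)$ relevant edges moves by $O(|t-s|/t)$. Therefore

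$$E(\Pi_t-\Pi_s)(X,X')^2\le Ct|t-s|,\qquad\|f_t-f_s\|_2^2\le C\frac{|t-s|}t\sum_io_i^2.$$

Here $o_i$ is the oscillation of $f$ within distance $C/t$ of bin $i$, on the same side of the origin. The last sum is $O(1)$, and it is $O(1/t)$ if $k=0$. Thus (2.3) gives (2.5) and (2.6) on the grid $n^{-3}\mathbb Z$.

As $t$ runs through one cell of this grid, the edges sweep a set of measure $O(n^{-3})$ in the support. Hence, for all cells at once, the number of observations which change bins is $\prec1$. The bin average of a bounded function $\psi$ at any other observation changes by $O(n^{-3}\|\psi\|_\infty)$. Consequently

$$\text{the oscillation of }\textstyle\sum_i(\Pi_t\psi)(X_i)\text{ over a cell is}\prec\|\psi\|_\infty,\tag{2.7}$$

even if $\psi$ is random. This extends the bounds on $L$ to all $t$. For $U$, let $\tilde N_i$ be the centered bin counts. Then

$$U_t=\frac tn\sum_i\tilde N_i^2-t+\frac2n\sum_if_t(X_i)-\|f_t\|_2^2.$$

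On the grid, $\max_i|\tilde N_i|\prec(n/t)^{1/2}$. Over a cell the $\tilde N_i$ change by a total amount $\prec1$. So the oscillation of $U_t$ is $\prec(t/n)^{1/2}$. ∎

Let $M_*=\min M$. By (2.1), (2.2) and (2.5), both criteria, multiplied by $n$, differ from $M(t)$ by a constant plus a term $\prec M(t)^{1/2}$. Hence every $t$ at which $n\,\mathrm{LS}_n$ or $n\,\mathrm{ISE}_n$ is within $M_*^{1/2}$ of its infimum satisfies

$$M(t)-M_*\prec M_*^{1/2}.\tag{2.8}$$

### Reduction to a grid under (1.3)

Let $m=(nR/6)^{1/3}$. Put $\Lambda=\mathbb R$ if $k=0$. Otherwise let $\Lambda=\{t:td_j\in\mathbb Z\text{ for all }j\}$, which is a lattice $q\mathbb Z$.

Since $B$ is continuous and positive, (2.4) gives $B(t)\ge c/t^2$ for all $t\ge1$. So $M(t)=O(m)$ forces $t\asymp m$. In that range,

$$M(t)=t+\frac{m^3}{2t^2}+\vartheta(t)+O(1),\qquad\vartheta(t)\asymp m^2\operatorname{dist}(t,\Lambda),$$

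where $\vartheta$ comes from the jump term of (2.4). It follows that $M_*=\frac32m+O(1)$ and $1/h_n^*=m+O(m^{1/2})$. The points in (2.8) satisfy $t-m\prec m^{3/4}$ and $\operatorname{dist}(t,\Lambda)\prec m^{-3/2}$.

If $k=0$, let $a_n=\ell^{-\gamma_0}$, with $\gamma_0$ a sufficiently large constant, and use the grid $a_n\mathbb Z$. If $k\ge1$, let $a_n=m^{-7/5}$ and use the grid $q\mathbb Z$. Let $\mathcal T$ consist of the grid points within $m^{4/5}$ of $m$.

Neighboring partitions share a common component of noise. It belongs to the triangular kernel $\Pi^\circ(x,y)=m(1-m|x-y|)_+$, the kernel of the averaged shifted histogram of Scott (1985). We remove it by defining

$$G_t=\Pi_t-\Pi^\circ,\qquad Y_t=\frac{U(G_t)+2L_t}{m^{1/2}},\qquad Y_t^*=-\frac{U(G_t)}{m^{1/2}},\qquad\pi(t)=\frac{3(t-m)^2}{2m^{3/2}}.$$

By Lemma 2.1, with probability tending to one, whenever $t'\in\mathcal T$ and $|t-t'|\le a_n$,

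$$\begin{aligned}m^{-1/2}n\,\mathrm{LS}_n(t)&=c_n'+m^{-1/2}\vartheta(t)+\pi(t')-Y_{t'}+O(\ell^{-3}),\\ m^{-1/2}n\,\mathrm{ISE}_n(t)&=\tfrac32m^{1/2}+m^{-1/2}U(\Pi^\circ)+m^{-1/2}\vartheta(t)+\pi(t')-Y^*_{t'}+O(\ell^{-3}).\end{aligned}\tag{2.9}$$

Now $\vartheta\ge0$, and $\vartheta=0$ on $\mathcal T$. We therefore have the following, with probability tending to one.

**(A)** If $n\,\mathrm{LS}_n(t)$ is within $m^{1/3}$ of its infimum, then $t$ is within $a_n$ of a point $t'\in\mathcal T$ which maximizes $Y-\pi$ up to $O(\ell^{-3})$, and $m^{-1/2}\vartheta(t)=O(\ell^{-3})$. The same holds for $\mathrm{ISE}_n$, with $Y^*$ in place of $Y$.

To describe the limit, let

$$\beta(x)=1-6\{x\}(1-\{x\})=\frac6{\pi^2}\sum_{i\ge1}\frac{\cos2\pi ix}{i^2}.$$

Let $\zeta$ and $\xi$ be independent, centered, stationary Gaussian processes with covariances

$$r_0(s)=\frac23\int f(x)^2\beta(sx)\,dx,\qquad r_1(s)=\frac2R\int f'(x)^2f(x)\beta(sx)\,dx.$$

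For $i=0,1$ there are constants $c_i>0$ such that

$$r_i(s)=\tau_i^2-c_i|s|+O(s^2),\qquad|r_i(s)|<\tau_i^2\ \ (s\neq0),\qquad r_i(s)=O(1/|s|).\tag{2.10}$$

The last property follows by partial integration, because $\beta$ has mean zero and the weights have bounded variation. We take continuous versions and put $Z=\zeta+\xi$ and $Z^*=-\zeta$.

**Lemma 2.2.** *Fix $r$ and real numbers $\lambda_i,\lambda_i^*$, $i\le r$. For nonempty $A_i\subset\mathcal T$, let*

$$\mathcal M_i=\max_{t\in A_i}\big(\lambda_iY_t+\lambda_i^*Y_t^*-\pi(t)\big),$$

*and define $\mathcal M_i'$ likewise from $(Z,Z^*)$. Suppose that $\varphi_n:\mathbb R^r\to\mathbb R$ and its partial derivatives up to order three are bounded by a power of $\ell$. Then $E\varphi_n(\mathcal M)-E\varphi_n(\mathcal M')=O(n^{-c})$, uniformly in the sets $A_i$.*

Put $W=m^{3/4}\ell^{-1/4}$. For an interval $I$, let $\mathcal Z(I)$ be the maximum of $Z_t-\pi(t)$ over the $t\in\mathcal T$ with $(t-m)/W\in I$. Define $\mathcal Z^*(I)$ likewise from $Z^*$.

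**Lemma 2.3.** *There are $u_n,u_n^*\sim(\ell/2)^{1/2}$ with the following property. For disjoint nondegenerate intervals $I_1,\dots,I_r$, possibly unbounded, the $2r$ variables*

$$u_n\big(\mathcal Z(I_i)/\tau-u_n\big),\qquad u_n^*\big(\mathcal Z^*(I_i)/\tau_0-u_n^*\big)$$

*converge jointly to independent variables with distribution functions*

$$\exp\Big(-e^{-x}\int_{I_i}e^{-y^2/(2v)}\,dy\Big),$$

*where $v=\sqrt2\,\tau/3$ and $v=\sqrt2\,\tau_0/3$, respectively.*

**Proof of Theorem 1.2.** By Lemma 2.2, the conclusion of Lemma 2.3 also holds for $(Y,Y^*)$. Apply it to $(-\infty,y]$ and $(y,\infty)$.

Of two independent variables with distribution functions $\exp(-ae^{-x})$ and $\exp(-be^{-x})$, the first is the larger with probability $a/(a+b)$. Ties have probability zero, and the tolerance in (A) is $o(1/u_n)$. Hence $(1/H_n-m)/W$ converges to $N(0,\sqrt2\,\tau/3)$. In the same way $(1/H_n^*-m)/W$ converges to $N(0,\sqrt2\,\tau_0/3)$. Using two cut points together shows that the limits are independent. Since $m/W=(m\ell)^{1/4}$ and $1/h_n^*-m=o(W)$, we obtain (1.5).

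For (1.6), note that $n\,\mathrm{MISE}_n(h_n^*)=\frac32m+O(1)$ and $U(\Pi^\circ)=O_p(m^{1/2})$. The statement for $h_n^*$ follows from (2.2), since $U_t$ has variance $O(t)$. The statement for $H_n^*$ follows from (2.9), since the maximum of $Y^*-\pi$ is $(\tau_0+o_p(1))(\ell/2)^{1/2}$.

Let $t'$ be the grid point associated with $H_n$. Then $\pi(t')=o_p(1)$ and $Y_{t'}=(\tau+o_p(1))(\ell/2)^{1/2}$. For fixed $\lambda$, the process $Z+\lambda Z^*$ has variance

$$\tau(\lambda)^2=(1-\lambda)^2\tau_0^2+\tau_1^2.$$

With probability tending to one, $t'$ is among the $n^{1/4+o(1)}$ grid points within $m^{3/4}$ of $m$. A union bound for Gaussian variables and Lemma 2.2 give

$$Y_{t'}+\lambda Y_{t'}^*\le(\tau(\lambda)+o_p(1))(\ell/2)^{1/2}.$$

Subtract $Y_{t'}$, divide by $\lambda$, and let $\lambda\to0$ from either side. This shows that

$$Y^*_{t'}/(\ell/2)^{1/2}\to_p\tau'(0)=-\tau_0^2/\tau.$$

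Substitution in (2.9) completes the proof. ∎

**Proof of Lemma 2.2.** We first compute covariances. Let $s,t\in\mathcal T$ and $\epsilon=m^{-1/5}$. If $\psi$ has bounded support and bounded variation, and $\Psi$ is Lipschitz on $[0,1]^2$, then

$$\int\psi(x)\Psi(\{tx\},\{sx\})\,dx=\int\psi(x)\int_0^1\Psi(u,\{u+(s-t)x\})\,du\,dx+O(\epsilon).\tag{2.11}$$

To see this, replace $\psi(x)$ and $(s-t)x$ by constants on each bin of width $1/t$. The second replacement changes $\{sx\}$ by $O(\epsilon)$, except on a fraction $O(\epsilon)$ of the bin.

We have $|G_t(x,y)|\le Cm1\{|x-y|\le2/m\}$. Since $f$ is bounded and of bounded variation,

$$\operatorname{cov}(U(G_t),U(G_s))=2\int f(x)^2\int G_t(x,y)G_s(x,y)\,dy\,dx+O(1).$$

Put $J_u(z)=1_{[-u,1-u)}(z)-(1-|z|)_+$. The function $z\mapsto m^{-1}G_t(x,x+z/m)$ differs from $J_{\{tx\}}$ by $O(\epsilon)$ in $L^1$. Also $\int_0^1J_u(z)\,du=0$, so that

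$$\int_0^1\!\!\int J_u(z)J_{\{u+a\}}(z)\,dz\,du=\int_0^1\big(1-|u-\{u+a\}|\big)\,du-\frac23=\frac{\beta(a)}3.$$

By (2.11), the covariance equals $m(r_0(t-s)+O(\epsilon))$.

For $t\in\mathcal T$ every jump lies on an edge, so $f_t-f=O(1/m)$ almost everywhere. Outside a bounded number of bins,

$$f_t(x)-f(x)=t^{-1}f'(x)\big(\tfrac12-\{tx\}\big)+O(m^{-2}).$$

Use (2.11), the relation $n/m^2=6m/R$, and

$$\int_0^1\big(u-\tfrac12\big)\big(\{u+a\}-\tfrac12\big)\,du=\frac{\beta(a)}{12}.$$

They give $\operatorname{cov}(2L_t,2L_s)=m(r_1(t-s)+O(\epsilon))$. Finally, $U(G_t)$ and $L_s$ are uncorrelated. Thus the vector

$$\mathbf V=m^{-1/2}\big(U(G_t),2L_t\big)_{t\in\mathcal T}$$

has the same covariances as $(\zeta_t,\xi_t)_{t\in\mathcal T}$, up to $O(\epsilon)$.

We now use Lindeberg's method with smoothed maxima, as in Chernozhukov, Chetverikov and Kato (2013) and, for martingales, Belloni and Oliveira (2018). Write $\mathbf V=\sum_iD_i$. The martingale differences $D_i$ have coordinates

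$$\frac2{nm^{1/2}}\sum_{j<i}\bar G_t(X_i,X_j),\qquad\frac2{m^{1/2}}\big((f_t-f)(X_i)-E(f_t-f)(X)\big).$$

Conditioning on $X_i$ and using (2.3), we get $\|D_i\|_\infty\prec n^{-1/2}$.

Let $\Sigma_i$ be the covariance matrix of $D_i$ given $X_1,\dots,X_{i-1}$. We claim that, entrywise,

$$\|\Sigma_i-E\Sigma_i\|_\infty\prec n^{-1}m^{-1/2}.\tag{2.12}$$

An entry involving two coordinates of the first kind is $4m^{-1}n^{-2}\sum_{j,j'<i}\Gamma(X_j,X_{j'})$, where

$$\Gamma(y,z)=E\,\bar G_t(X,y)\bar G_s(X,z).$$

This kernel has mean zero in each variable and is bounded by $C(1+m1\{|y-z|\le4/m\})$. After symmetrization, (2.3) shows that the off-diagonal sum is $\prec nm^{1/2}$. The centered diagonal sum is $\prec n^{1/2}m$. A mixed entry is $4(mn)^{-1}$ times a sum of fewer than $n$ independent centered variables bounded by $C/m$. The remaining entries are deterministic. Since $n\asymp m^3$, (2.12) follows.

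Replace each maximum $\max_tx_t$ by $\theta^{-1}\log\sum_te^{\theta x_t}$, where $\theta=m^{1/20}$. This changes it by $O(\ell/\theta)$, and turns $\varphi_n(\mathcal M)$ into a smooth function $F(\mathbf V)$. The sums of the absolute second and third partial derivatives of $F$ are at most $\theta\ell^C$ and $\theta^2\ell^C$.

Replace $D_n,D_{n-1},\dots,D_1$ in turn by independent centered Gaussian vectors with covariances $E\Sigma_i$. In the Taylor expansion at step $i$, the first order terms have mean zero. The second order terms differ in mean by at most $\theta\ell^CE\|\Sigma_i-E\Sigma_i\|_\infty$, and the remainders are $O(\theta^2\ell^Cn^{-3/2})$. Here the bounds $\prec$ pass to expectations because the $D_i$ and $\Sigma_i$ are bounded by powers of $n$. The total error is $O(\ell^C(\theta m^{-1/2}+\theta^2n^{-1/2}))$.

Lastly, interpolation between two Gaussian vectors whose covariances differ by $O(\epsilon)$ changes $EF$ by $O(\ell^C\theta\epsilon)$. All these errors are $O(n^{-c})$. ∎

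**Proof of Lemma 2.3.** Let $S$ denote $Z/\tau$ or $Z^*/\tau_0$, and let $\phi$ be the standard normal density. If $\Lambda=q\mathbb Z$, put $\mu(x)=\phi(x)/(qx)$. If $\Lambda=\mathbb R$, put $\mu(x)=c_Sx\phi(x)$, where $-c_S$ is the right derivative at 0 of the correlation function of $S$.

Under (2.10), the theorems of Berman (1964) and Pickands (1969) give

$$\begin{gathered}P\Big(\sup_{[a,a+1]\cap\Lambda}S>x\Big)\le C\mu(x)\quad(x\ge1),\\ P\Big(\sup_{[0,T]\cap\Lambda}S\le x\Big)\to e^{-\lambda}\quad\text{if }T\to\infty,\ T\mu(x)\to\lambda\in(0,\infty).\end{gathered}\tag{2.13}$$

See Leadbetter, Lindgren and Rootzén (1983, Theorems 4.3.3, 12.2.9 and 12.3.4).

Let $u$ be the large solution of $W\mu(u)=1$. This defines $u_n$ and $u_n^*$, and $u^2\sim2\log W\sim\ell/2$. We have $W\mu(u+x/u)\to e^{-x}$. When $\Lambda=\mathbb R$, the increments of $S$ over distance $a_n$ have variance $O(a_n)$. By the usual Gaussian modulus of continuity, passing to the grid changes the suprema by $O_p((a_n\ell)^{1/2})=o_p(1/u)$.

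First omit the drift $\pi$ and take bounded intervals. By (2.13), each normalized maximum has the limiting distribution function $\exp(-|I_i|e^{-x})$. To prove independence, we may assume that the intervals are at positive distances, since deleting pieces of length $\varepsilon$ changes the probabilities by $O(\varepsilon)$.

Compare the actual Gaussian vector with the one in which the $2r$ groups of coordinates are independent. By the normal comparison lemma (ibid., Theorem 4.2.1), the joint distribution functions differ by at most

$$C\sum|\rho|(1-\rho^2)^{-1/2}\exp\Big(-\frac{x_1^2+x_2^2}{2(1+|\rho|)}\Big).$$

The sum runs over pairs of coordinates from different groups, with correlation $\rho$ and levels $x_1,x_2$. For such a pair at times $s,t$, and for large $n$,

$$|\rho|\le\min(\bar\rho,C/|s-t|),\qquad\bar\rho=\tau_0/\tau<1.$$

The levels satisfy $e^{-x_i^2/2}\le\ell^C/W$. Pairs with $|s-t|\le\ell$ contribute at most $\ell^CW^{1-2/(1+\bar\rho)}$, and the others at most $\ell^C/W$. Both bounds tend to zero.

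Now restore the drift. At $t=m+Wy$,

$$u_n\pi(t)/\tau=(1+o(1))\,\frac{3y^2}{2\sqrt2\,\tau}=(1+o(1))\,\frac{y^2}{2v},$$

and similarly for $Z^*$. On bounded intervals the assertion follows by approximating $y^2$ from above and below by step functions.

For unbounded intervals, use the first part of (2.13) and the bound $W\mu(u+z/u)\le(1+z)e^{-z}$ for $z\ge0$. For fixed $x$ and large $y_0$, the probability that the region $|y|>y_0$ produces a normalized value above $x$ is at most $C_x\int_{|y|>y_0-1}(1+y^2)e^{-cy^2}dy$. This tends to zero as $y_0\to\infty$. ∎

### The remaining theorems

**Proof of Theorem 1.4.** Put $\nu=1/(k-1)$ and $\omega(t)=\max_j\langle td_j\rangle$. Let $N$ be a large power of 2, let $N\le n<2N$, and put $T=N^{1/(2+\nu)}$. Exponents $o(1)$ are uniform over these $n$.

*Step 1: the candidate widths.* By (1.4), $\omega(t)\ge c_\varepsilon t^{-\nu-\varepsilon}$ for $t\ge1$. Hence, by (2.4) and continuity, $B(t)\ge c\omega(t)/t$.

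Dirichlet's theorem gives an integer $1\le p\le T$ with $\omega(p/|d_1|)\le CT^{-\nu}$. Necessarily $p=T^{1-o(1)}$, so (2.4) yields $M_*\le T^{1+o(1)}$. Any $t$ with $M(t)\le2M_*$ therefore satisfies $t\le T^{1+o(1)}$ and

$$\omega(t)\le CtM(t)/N\le T^{-\nu+o(1)}.$$

This forces $t=T^{1+o(1)}$, and so $M_*=T^{1+o(1)}$.

All such $t$ are thus covered by a family of intervals, which we call *wells*, depending only on $N$. Each well has the form $|t-p_1/d_1|\le\eta$, where $\eta=T^{-\nu+o(1)}$. It consists of points of size $T^{1+o(1)}$, and for each $j$ it contains in its interior a point $p_j/d_j$ with $p_j\in\mathbb Z$.

For two different wells, $\omega((p_1-p_1')/d_1)=O(\eta)$. By (1.4) they are at least $T^{1-o(1)}$ apart. In particular, there are only $T^{o(1)}$ wells.

*Step 2: the shape of a well.* In the rest of this proof we also index functions by $h$. Let $\bar f_i$ be the mean of $f$ on $[ih,(i+1)h)$. The function $B$ is locally Lipschitz, and almost everywhere

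$$h\frac{dB}{dh}=\sum_iih\Big[(f(ih)-\bar f_{i-1})^2-(f(ih)-\bar f_i)^2\Big].$$

In a well, the bracket for $i=p_j$ equals $\delta_j^2\operatorname{sgn}(p_jh-d_j)+O(\eta+h)$. For $i=p_j\pm1$ it is $O(\eta+h)$, and for the other $O(1/h)$ relevant nonzero $i$ it is $O(h^2)$. Therefore

$$h\frac{dM}{dh}=n\Big[\sum_j\delta_j^2|d_j|\operatorname{sgn}(h-d_j/p_j)+O(n^{-c})\Big].\tag{2.14}$$

The points $d_j/p_j$ are distinct. By (1.4), the sum is bounded away from zero between them, and it increases from a negative to a positive value. So the minimum of $M$ over the well is attained at one of these points, the same for all $n\in[N,2N)$. Away from that point, $M$ grows at a rate of order $n$ in $\log h$.

*Step 3: the exceptional set.* Put $n$ in $\mathcal E$ if the minima of $M$ over two wells differ by at most $T^{2/3}$. If these minima are attained at $t_1$ and $t_2$, their difference is

$$t_1-t_2+(n+1)(B(t_1)-B(t_2)).$$

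Since $|t_1-t_2|\ge T^{1-o(1)}$, this affine function of $n$ can be that small only if its slope is at least $T^{1-o(1)}/N$ in absolute value. It is then that small for at most $NT^{-1/3+o(1)}$ values of $n$. As $T\ge N^{1/3}$, summing over pairs of wells and over $N$ gives the stated bound on $\mathcal E$.

For $n\notin\mathcal E$, the width $h_n^*$ is the minimum point of the best well. By (2.8), $H_n$ and $H_n^*$ lie in that well with probability tending to one.

*Step 4: the noise in the best well.* Write $h=h_n^*(1+s/n)$ and $\Delta=|1/h-1/h_n^*|$. Then $\Delta\asymp|s|/(nh)$ and $\Delta\le2\eta$. Define

$$\chi_h(x)=\sum_j\delta_j\big(1\{x<p_jh\}-1\{x<p_jh_n^*\}\big),\qquad e_h=f_h-f_{h_n^*}+\chi_h.$$

At points whose bin index is the same for both widths, $e_h$ is $O(\Delta)$ on the bins adjacent to the edges $p_jh$ and $O(h\Delta)$ elsewhere. The remaining points form a set of measure $O(h\Delta)$ for each edge. There $e_h=O(\eta+h)$ for the edges with indices $p_j$ and $p_j\pm1$, and $e_h=O(h)$ for all others. Hence

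$$\|e_h\|_\infty\le C(\eta+h),\qquad n\|e_h\|_2^2\le C(\eta+h)|s|.$$

Apply (2.3) on the grid of Lemma 2.1. Over a cell, each observation which changes bins alters $L(e_h)$ by $O(\eta+h)$ and $L(\chi_h)$ by $O(1)$. Thus, throughout the well,

$$L(e_h)\prec n^{-c}(1+|s|^{1/2}),\qquad L(\chi_h)\prec1+|s|^{1/2}.$$

Also $t^2/n=T^{-\nu+o(1)}$, so by (2.6) the increment of $U$ is $\prec n^{-c}(1+|s|^{1/2})$. Up to errors of this last size, (2.1) and (2.2) become

$$\begin{aligned}n(\mathrm{LS}_n(h)-\mathrm{LS}_n(h_n^*))&=M(h)-M(h_n^*)+2L(\chi_h),\\ n(\mathrm{ISE}_n(h)-\mathrm{ISE}_n(h_n^*))&=M(h)-M(h_n^*).\end{aligned}\tag{2.15}$$

By Step 2, $M(h)-M(h_n^*)\asymp|s|$. So the value of $s$ at $H_n^*$ tends to zero in probability, and its value at $H_n$ is $\prec1$.

*Step 5: the limit.* It remains to consider $|s|\le\ell^\gamma$. Let $h_n^*=d_i/p_i$. For $j\ne i$, (1.4) gives

$$|p_jh_n^*-d_j|=h_n^*\langle p_id_j/d_i\rangle\ge T^{-2-o(1)}\gg\ell^\gamma/n.$$

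So in this range the $j$th edge stays on the side $\sigma_j$ of $d_j$.

As $s$ varies, that edge passes observations with intensity $|d_j|f(d_j\pm)+O(n^{-c})$, where the sign indicates the side on which it lies. The swept intervals are disjoint and have total probability $O(\ell^\gamma/n)$. By the Poisson approximation to binomial point processes, we can couple the variables so that, with probability tending to one,

$$\sum_{j=1}^n\chi_h(X_j)=\sum_{j=1}^k\delta_j\mathcal N_j(d_js)\qquad\text{for all }|s|\le\ell^\gamma.$$

From (2.14) and the identity $2f(d_j\pm)=f(d_j+)+f(d_j-)\pm\delta_j$, we get

$$M(h)-M(h_n^*)-2nE\chi_h(X)=-\kappa s+o(1).$$

The first line of (2.15) is therefore $Q_\sigma(s)+o_p(1)$, uniformly in this range.

The mean of $Q_\sigma(s)$ is

$$\delta_i^2|d_is|+\sum_{j\ne i}\sigma_j\delta_j^2d_js,$$

which is at least $c|s|$ by Step 2. Hence $Q_\sigma(s)\to\infty$ almost surely as $|s|\to\infty$. Between jumps $Q_\sigma$ has slope $-\kappa\ne0$, so its infimum is a one-sided limit at a jump time. Each such limit is an element of a fixed countable set minus $\kappa$ times the jump time. Differences of jump times have continuous distributions, so the minimizing time $S_\sigma$ is unique and nonzero.

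Since $Q_\sigma$ is piecewise linear with locally finitely many jumps, approximate minimizers converge to $S_\sigma$. This proves the limit law. The bound on the error follows from the second line of (2.15). ∎

Limits of this Poisson type for the location of a discontinuity go back to Chernoff and Rubin (1956). Corollary 1.5 follows from the two theorems, since there are only finitely many patterns $\sigma$.

**Proof of Theorem 1.6.** Here $k=0$, $R>0$, $f$ is Lipschitz and $f'$ has bounded variation. Put $g=n^{-1/4}\asymp m^{-3/4}$, $K_g=g^{-1}K(\cdot/g)$, $e=\tilde f_n-f$ and $e_0=K_g*f-f$. Then

$$\|e_0'\|_\infty\le C,\qquad\|e_0'\|_1\le Cg,\qquad E\|e\|_2^2=O(g^3+(ng)^{-1})=o(n^{-2/3}).$$

By the triangle inequality, $n\,\mathrm{ISE}_n(\tilde H_n)=\frac32m(1+o_p(1))$. So $1/\tilde H_n\in[m/2,2m]$ with probability tending to one.

Let $\Pi_t'=\Pi_t-\mathrm{Id}$. Up to a term free of $t$,

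$$n\int(f_{nh}-\tilde f_n)^2=n\,\mathrm{ISE}_n(t)-2\sum_i(\Pi_t'e)(X_i).$$

We claim that

$$\sum_i(\Pi_t'e)(X_i)\prec m^{1/4},\qquad m/2\le t\le2m.\tag{2.16}$$

Since $\|e\|_\infty\prec1$, (2.7) reduces this to a grid of polynomially many $t$.

The part due to $e_0$ has mean $-n\int(\Pi_t'f)(\Pi_t'e_0)$. In absolute value this is at most

$$n\|\Pi_t'f\|_\infty\|\Pi_t'e_0\|_1\le Cnm^{-2}g\asymp m^{1/4}.$$

By (2.3), its fluctuation is $\prec n^{1/2}m^{-1}g^{1/2}\asymp m^{1/8}$.

The part due to $e-e_0$ is $n^{-1}\sum_{i,j}(\Gamma(X_i,X_j)-\Gamma_1(X_i))$, where now

$$\Gamma(x,y)=\big(\Pi_t'K_g(\cdot-y)\big)(x),\qquad\Gamma_1(x)=E\Gamma(x,X)=O(1/m).$$

We have $|\Gamma(x,y)|\le Cm^{-1}g^{-2}1\{|x-y|\le2g\}$. Since $K'(0)=0$, also $|\Gamma(x,x)|\le Cm^{-2}g^{-3}$. So the diagonal terms contribute $O(m^{1/4})$.

The off-diagonal terms equal $U(\Gamma^s)+(1-n^{-1})L(\Gamma_2)$, where $\Gamma^s$ is the symmetrization of $\Gamma$ and

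$$\Gamma_2(y)=E\Gamma(X,y)=-\int(\Pi_t'f)(x)\Gamma(x,y)\,dx=O(m^{-2}g^{-1}).$$

By (2.3), these two terms are $\prec m^{1/8}$ and $\prec m^{1/4}$. This proves (2.16).

Consequently, with probability tending to one,

$$n\big|\mathrm{ISE}_n(\tilde H_n)-\mathrm{ISE}_n(H_n^*)\big|\le\ell^Cm^{1/4}.$$

This gives the second assertion and, together with (1.6), the last one.

By (A), both $1/\tilde H_n$ and $1/H_n^*$ are within $a_n$ of grid points which maximize $Y^*-\pi$ up to $C\ell^{-3}$. Fix $\eta>0$. For the first assertion it suffices to show that, with probability tending to one, no two such grid points are at distance $\eta$ or more.

For each $b=2^{j-1}\eta$, $j\ge0$, divide $\mathcal T$ into six classes according to $\lfloor t/b\rfloor$ modulo 6. Two points whose distance lies in $[2b,4b)$ belong to classes which are at least $b$ apart. Thus there are $O(\ell)$ pairs of sets $A,A'\subset\mathcal T$, at distance at least $\eta/2$, which separate all the pairs of points in question. By Lemma 2.2, applied to a smooth bump function of the difference of two maxima, it is enough to prove for each pair that

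$$P\Big(\big|\max_A(Z^*-\pi)-\max_{A'}(Z^*-\pi)\big|\le2C\ell^{-3}\Big)=O(\ell^{-5/2}).\tag{2.17}$$

Bounds of this kind are studied by Belloni, Fang and Zhang (2024). We give a direct argument.

Let $S=Z^*/\tau_0$, with correlation function $\rho$. For $t\in A$, condition on the variables $S_s-\rho(s-t)S_t$, $s\in\mathcal T$, which are independent of $S_t$. The event that the maximum over $A$ is attained at $t$ becomes a half line $\{S_t\ge a\}$. On it, the difference in (2.17) increases with $S_t$ at a slope of at least

$$\tau_0\Big(1-\sup_{|s|\ge\eta/2}\rho(s)\Big)>0.$$

So the event in (2.17) confines $S_t$ to a subinterval of $[a,\infty)$ of length $O(\ell^{-3})$.

Below $2\ell^{1/2}$, the normal hazard rate is $O(\ell^{1/2})$. The part of this subinterval below $2\ell^{1/2}$ therefore has conditional probability at most $O(\ell^{-5/2})$ times that of the half line. Take expectations and sum over $t\in A$. The maximizer is almost surely unique, so the sum is $O(\ell^{-5/2})$. Since $P(\max_{\mathcal T}S>2\ell^{1/2})=O(1/n)$, (2.17) follows.

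Hence $1/\tilde H_n-1/H_n^*\to_p0$. As $1/H_n^*$ is of order $n^{1/3}$, the first assertion is proved. ∎
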